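# Avoiding danger in gridworlds: safe routes and Gromov's Link Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Burns & Tang showed that their modified state complex of a gridworld fails Gromov's Link Condition at states where agents are in danger of colliding. We ask whether this danger can be avoided: can the agents travel from one safe state to another, one move at a time, through safe states only? We answer this for rectangular rooms containing identical agents and nothing else.

First, we find a pattern of nine agents which can be neither built nor dismantled safely. We deduce that, in a room of $N$ cells with both sides large and agent density bounded away from $0$ and $1$, reaching all but an exponentially small fraction of the safe targets requires passing through $\Omega(N)$ dangerous states. Second, deciding whether a safe route exists is PSPACE-complete, even between states at most sixteen moves apart. Third, any two safe states with equally many agents are joined by a route of polynomial length along which every link has at most $216$ empty simplices.

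## 1 Introduction

When the states of a system are assembled into one space, a safety requirement singles out a region of that space. Planning safely means finding a path inside this region. Even when the region is easy to recognise, it may be difficult or impossible to travel within it.

For discrete systems, such spaces are provided by the *state complexes* of Abrams, Ghrist & Peterson [AG04, GP07], which are non-positively curved cube complexes. Burns & Tang [BT22] modified these for gridworlds by filling in the square traced by an agent *dancing* around a $2\times2$ block. (With labelled agents, the result is the hard-squares complex of [ABK+20].) They found that Gromov's Link Condition can then fail, and that each failure signals a possible collision between agents separated by a knight move or a two-step bishop move. They suggest that a planner could respond to such danger by local detours [BT22, §6], but do not study whether the safe states are connected to one another.

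Our main contribution is to determine how far danger can be avoided in rectangular, agent-only gridworlds. In large rooms, at densities bounded away from $0$ and $1$, it is almost always unavoidable (Theorem 3.3). Deciding whether it can be avoided is PSPACE-complete, and safe detours need not be local (Theorem 4.1 and Corollary 4.2). However, it can always be confined to six small patches at a time (Theorem 5.1).

Our work relates to hardness results in motion planning, many of which use the constraint logic of Hearn & Demaine [HD05], as we do. For identical square robots, hardness is known in polygons with holes [SH16] and in simple polygons [ABB+24]. Recent work also treats agents on graphs which must keep their distance [STO26, ZKY26]. In those settings the workspace can help to encode a problem. Our rooms have no obstacles, so the agents must confine one another. Our constraint is also not a separation rule, since adding an agent can remove danger.

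Theorem 3.3 is an instance of what physicists call strong fragmentation, or shattering. The idea of deriving this from frozen local patterns appears, for other dynamics, in [SRV+20, KHN20]. Our counting follows the strategy of Kesten's pattern theorem [Kes63], together with a standard comparison of ensembles [Rue69]. What is new is the frozen pattern, a way to insert it into any safe state, and the constructions behind Theorems 4.1 and 5.1.

## 2 Safe states of a gridworld

A *room* is a $p\times q$ rectangle $R\subset\mathbb Z^2$, with $N=pq$ cells. A *state* is a subset $S\subseteq R$. Its cells are *agents*, and the other cells are *floor*. A *move* takes one agent to a horizontally or vertically adjacent floor cell of $R$, and its *support* is this pair of cells. A *block* is a $2\times2$ square of cells. A *dance* is a block in $R$ containing exactly one agent, and its support is that block. Distances between cells are measured in the $\ell^\infty$ norm, and intervals of coordinates consist of integers.

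The *modified state complex* of [BT22] has a vertex for each state, and a cube for each collection of moves and dances with pairwise disjoint supports. We only need its links. The vertices of $lk(S)$ are the moves available at $S$. A set of moves spans a simplex exactly when:

- each agent involved contributes either one move, or its two moves within one dance; and
- the supports of these moves and dances are disjoint for different agents.

Gromov's Link Condition asks that $lk(S)$ be *flag*, meaning that pairwise adjacent vertices always span a simplex. An *empty simplex* is a minimal set of pairwise adjacent vertices which does not.

**Definition 2.1 (Safe route).** A state is *safe* if its link is flag, and *dangerous* otherwise. A *route* is a sequence of states in which consecutive states differ by one move. A route is *safe* if all its states are safe.

**Definition 2.2 (Threat).** Let $e,f$ be perpendicular unit lattice vectors. An agent $z$ *threatens* an agent $w$ if $z+e$, $z+f$ and $z+e+f$ are floor, and
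$$w\in\{z+2e+f,\ z+e+2f,\ z+2e+2f\}.$$
We call the pair $(z,w)$ a *threat*, and the cell $z+e+f$ its *focus*.

```
? w w
. x w
z . ?
```
*Figure 1: A threat. The dots and the focus x are floor, and at least one cell marked w is an agent. Cells marked ? are arbitrary.*

A threat thus involves two blocks meeting only at the focus: a dance $Q$ whose agent is opposite the focus, and a non-empty block $Q'$. The dance lies in the smallest rectangle containing $z$ and $w$, so the walls of the room play no role.

The next lemma makes explicit what is contained in the proof of [BT22, Theorem 5.2]. We include a proof in Appendix A.1.

**Lemma 2.3.** *A state is safe if and only if it has no threats. The number of empty simplices in its link is at most the number of threats.*

**Remark 2.4.** Call a state *spaced* if its agents are pairwise at distance at least $3$. Any two spaced states with equally many agents are joined by a safe route. To see this, move agents left or down, staying spaced, until this is no longer possible. Each agent is then in the leftmost column or exactly three columns to the right of another agent, and likewise for rows. So all agents lie on a fixed grid of mesh $3$, along which they can be rearranged freely.

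A uniformly random state with $n$ agents is spaced with probability $1-O(n^2/N)$. Hence, when $n=o(\sqrt N)$, almost all pairs of safe states are joined by safe routes.

## 3 Building a fortress

Agents which stand closer together can behave very differently.

**Definition 3.1 (Saltire).** Let $X=\{(t,\pm t):|t|\le2\}$. A state $S$ has a *saltire* at $v$ if $S\cap(v+[-2,2]^2)=v+X$.

```
o . . . o
. o . o .
. . o . .
. o . o .
o . . . o
```
*Figure 2: A saltire.*

The state $X$ is safe. Its cells all have the same chessboard colour, so no two differ by a knight move. Any two which differ by $(\pm2,\pm2)$ have an agent at their midpoint.

**Proposition 3.2.** *All the states on a safe route have the same saltires.*

*Proof.* Let $S$ be safe, with a saltire at the origin. As moves are reversible, it suffices to show that no move from $S$ to a safe state changes a cell of $[-2,2]^2$.

The agent $(1,-1)$ has a dance with floor cells $(2,-1),(1,0),(2,0)$. As $S$ is safe, there is no agent at $(3,0)$ or $(3,1)$. By symmetry, no agent outside the square is adjacent to a floor cell inside it. So no agent can enter.

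Up to symmetry, the agents of the saltire have five moves, and each creates a threat.

| Move | The moved agent is threatened by |
|---|---|
| $(t,t)\to(t+1,t)$, for $t=0,1,2$ | $(t-1,t-1)$ |
| $(1,1)\to(0,1)$ | $(2,2)$ |
| $(2,2)\to(2,1)$ | $(1,-1)$ |

In each case the dance lies inside $[-2,2]^2$, so outside agents cannot obstruct it. ∎

A saltire is therefore a fortress, which no number of other agents can breach safely. In Appendix A.2 we show that one can be inserted anywhere in any safe state by changing a bounded number of cells. This leads to our first theorem.

**Theorem 3.3 (Danger is almost always unavoidable).** *For every $\delta\in(0,\tfrac12)$ there are constants $c>0$ and $L$ with the following property. Let $p,q\ge L$, let $\delta N\le n\le(1-\delta)N$, and let $S$ be any safe state with $n$ agents in the $p\times q$ room. Then, for all but a fraction at most $e^{-cN}$ of the safe states $T$ with $n$ agents, every route from $S$ to $T$ passes through at least $cN$ distinct dangerous states.*

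In particular, each class of safely connected states contains an exponentially small share of the safe states. Remark 2.4 shows that some lower bound on $n$ is needed.

## 4 Bricks and latches

A planner might still hope to find a safe route efficiently whenever one exists, especially when the target is close.

**Theorem 4.1 (Safe routing is PSPACE-complete).** *Given two safe states of a rectangular agent-only room, listed cell by cell, it is PSPACE-complete to decide whether a safe route joins them. This remains true when they are joined by a route of sixteen moves.*

We give the proof in Appendix A.3. The idea is to pack the agents into solid rectangles, or *bricks*, separated by lanes two cells wide. An agent which steps into a lane threatens the brick opposite, so the bricks hold each other in place.

Some bricks contain one or two floor cells, or *gaps*. These can wander inside their brick, since a threat needs three floor cells. Where two bricks have corners a two-step bishop move apart, one of them must keep a gap at its corner. We call this a *latch*. Competition between latches for gaps is enough to simulate constraint logic.

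**Corollary 4.2 (Detours need not be local or short).**

1. *For every $r$, some room has two safe states at most sixteen moves apart with the following property. A safe route joins them, but every such route moves an agent at distance more than $r$ from all the cells where they differ.*
2. *Unless $\mathrm{NP}=\mathrm{PSPACE}$, the lengths of shortest safe routes are not bounded by a polynomial in $N$, even for states at most sixteen moves apart.*

## 5 Living with a little danger

Dangerous states are legal, and agents can cross them without colliding if they coordinate. Theorem 3.3 shows that this must typically happen many times. We now show that very few agents need be involved at any one time.

Call a state *$k$-confined* if there is a set of at most $k$ cells such that the focus of every threat is within distance $1$ of one of them.

**Theorem 5.1 (Bounded danger suffices).** *In a $p\times q$ agent-only room, any two safe states with equally many agents are joined by a route of at most $2N(p+q)$ moves whose states are all $6$-confined. Every link along this route has at most $216$ empty simplices. The route can be computed in polynomial time.*

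The proof, in Appendix A.4, fills the room from the bottom while emptying it from the top. Both fronts can be kept safe except where they are advancing.

## 6 Conclusions and future directions

In rectangular agent-only gridworlds, the Link Condition is easy to check but hard to maintain. Insisting on it at every step shatters the state space at intermediate densities and makes planning PSPACE-complete. Tolerating a fixed number of empty simplices connects all safe states with a given number of agents, by routes which are easy to find.

Several questions remain. Theorems 4.1 and 5.1 place the least sufficient tolerance between $1$ and $216$, and its exact value would be interesting to know. Remark 2.4 and Theorem 3.3 leave open where shattering begins between $\sqrt N$ and $N$ agents. We also do not know whether safe routing is decidable for finitely many agents in the infinite plane.

Our results have two main limitations. The constants in Theorem 3.3 are very poor, so it says nothing quantitative about rooms of practical size. Also, our routes make one move at a time. This covers simultaneous moves which are safe in some order, but not synchronised jumps over dangerous intermediate states.

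## A Appendix

### A.1 Proof of Lemma 2.3

Suppose $z$ threatens some agent, with focus $x=z+e+f$. If there is an agent $w$ at $x+e$ or $x+f$, consider the two moves of $z$ within its dance and the move $w\to x$. Otherwise $w=x+e+f$ is an agent with a dance containing $x$, and we consider the four moves of $z$ and $w$ within their dances. In both cases the moves are pairwise adjacent in the link. They span no simplex, because both agents' supports contain $x$.

Conversely, take an empty simplex. Two moves of one agent are adjacent only if they lie in a common dance, so each agent contributes one move or one dance. Two of the resulting supports must meet. The individual moves of different agents have disjoint supports, so a common cell must be the far corner $x=z+e+f$ of the dance of some agent $z$. Let $w$ be the other agent.

If $w$ moves to $x$, then $w$ is $x+e$ or $x+f$. Otherwise $x$ is also the far corner of the dance of $w$. The positions $w=x+e-f$ and $w=x-e+f$ would give $w$ a move to $z+e$ or $z+f$, which clashes with a move of $z$. So $w=x+e+f$.

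In either case $(z,w)$ is a threat, and the three or four moves just described span no simplex. By minimality they form the whole empty simplex, which is therefore determined by $(z,w)$. ∎

### A.2 Proof of Theorem 3.3

**Editing safe states.** We begin with five operations which preserve safety.

**Lemma A.1.** *Let $S$ be safe and let $P$ be a rectangle. The following states are safe:*

1. *$S\cap P$;*
2. *$S\cup T$, if $T$ is safe and at distance at least $3$ from $S$;*
3. *$S\cup\{u\}$, if each of the four blocks containing the floor cell $u$ meets $S$;*
4. *$S$ with the non-boundary cells of $P$ removed, if $P\subseteq S$;*
5. *$S\setminus P$, if $P$ has sides of length at least $2$ and its four corner blocks are empty.*

*Proof.* (1) If both agents of a threat lie in $P$, then so does its dance. So a threat in $S\cap P$ is a threat in $S$.

(2) The agents of a threat are at distance $2$. Both therefore lie in $S$ or both lie in $T$, and they form a threat there.

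(3) Consider the blocks $Q,Q'$ of a threat in $S\cup\{u\}$. Every block containing $u$ now has at least two agents, so $u\notin Q$. The block $Q'$ meets $S$ whether or not it contains $u$. So $S$ has a threat.

(4) A block containing a removed cell is left with $0$, $2$ or $3$ agents. So no dance is created, and hence no threat.

(5) Suppose $z$ threatens $w$ in $S\setminus P$. Choose coordinates so that $z=(0,0)$, its dance is $[0,1]^2$, and $w\in[1,2]^2$. As $S$ is safe, the dance contains some $u\in S\cap P$. Write $P=[a,a']\times[b,b']$.

Since $u\in P$ and $z\notin P$, either $a=1$ or $b=1$. By symmetry, assume $a=1$. Then $u$ is in the first column of $P$, and the column of $w$ meets $P$. As $w\notin P$, it lies above $P$, so $b'\le1$. Hence $u$ is in one of the top two rows of $P$. It therefore lies in a corner block, a contradiction. ∎

We say that a saltire lies *in* a set of cells if its $5\times5$ square does.

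**Lemma A.2.** *There is an absolute constant $\ell$ with the following property. For every safe state $S$ and every $\ell\times\ell$ square $W\subseteq R$, there are two safe states which agree with $S$ outside $W$ and have different sets of saltires in $W$.*

*Proof.* Take $\ell=13\left(144\binom{145}{2}+1\right)$, and divide $W$ into $13\times13$ tiles. We first produce an empty $9\times9$ square in $W$.

Suppose some tile contains no empty block. Fill its central $11\times11$ square, one cell at a time, using Lemma A.1(3). Then empty the central $9\times9$ square using Lemma A.1(4).

Otherwise, choose an empty block in each tile, and colour the tile by the position of this block within it. There are $144$ colours. In each row of tiles, two of the first $145$ tiles share a colour. By the choice of $\ell$, two rows give the same colour and the same pair of columns. The four chosen blocks are then the corner blocks of a rectangle in $W$ with sides at least $15$. Empty it using Lemma A.1(5).

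This gives the first state. For the second, add a saltire at the centre of the empty $9\times9$ square, using Lemma A.1(2). ∎

**Fixing the number of agents.** These edits change the number of agents, so we temporarily let that number vary. For $\lambda>0$, put $Z_R(\lambda)=\sum_T\lambda^{|T|}$, summed over all safe $T\subseteq R$. Let $\mathbb P_\lambda$ give each such $T$ probability $\lambda^{|T|}/Z_R(\lambda)$.

Order the cells of a room row by row from the bottom, and from left to right within rows. Let $R_j$ consist of the first $j$ cells. Each $R_j$ is safe: the dance of a threat would have a floor cell in a row below the higher of its two agents, but all such rows are full. So every room has safe states with each possible number of agents.

**Lemma A.3.** *Let $\delta\in(0,\frac12)$, $\Lambda=4^{1/\delta}$ and $\eta>0$. If $p,q$ are sufficiently large in terms of $\delta$ and $\eta$, and $\delta N\le n\le(1-\delta)N$, then there is $\lambda$ with $\Lambda^{-1}\le\lambda\le\Lambda$ and $\mathbb P_\lambda(|T|=n)\ge e^{-\eta N}$.*

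*Proof.* Choose $0<\theta\le\delta/2$ with $\theta\log(1+\Lambda)\le\eta/2$, and then $s$ with $s^2/(s+2)^2>1-\theta$. A sufficiently large room contains $M$ squares of side $s$, pairwise at distance at least $3$, with $Ms^2\ge(1-\theta)N$. Then $\mu=n/M$ satisfies
$$\delta s^2\le\mu\le(1-\delta/2)s^2.$$

Let $Z(\lambda)$ be the corresponding sum for one $s\times s$ room, and let $K$ be the number of agents in its random safe state. The mean of $K$ is continuous in $\lambda$, with limits $0$ and $s^2$. Choose $\lambda$ so that the mean is $\mu$.

The entropy of this random state is $\log Z(\lambda)-\mu\log\lambda$, and it is at most $s^2\log2$. The empty and full states are safe, so $Z(\lambda)\ge\max(1,\lambda^{s^2})$. Hence
$$-\mu\log\lambda\le s^2\log2\qquad\text{and}\qquad(s^2-\mu)\log\lambda\le s^2\log2,$$
which give $\Lambda^{-1}\le\lambda\le\Lambda$.

By Lemma A.1(1), $Z_R(\lambda)\le Z(\lambda)^M(1+\lambda)^{\theta N}$. By Lemma A.1(2), any safe states of the $M$ squares combine into a safe state of $R$. So, for independent copies $K_1,\dots,K_M$ of $K$,
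$$\mathbb P_\lambda(|T|=n)\ge e^{-\eta N/2}\Pr(K_1+\dots+K_M=n).$$

Put $r=\lceil M^{2/3}\rceil$. By Chebyshev's inequality, with probability at least $3/4$ the number $n-K_1-\dots-K_{M-r}$ is within $s^2\sqrt M$ of $r\mu$. For large $M$, it then lies between $0$ and $rs^2$. Each of the values $0,\dots,s^2$ of $K$ has probability at least $\kappa=(2\Lambda)^{-s^2}$. So the last $r$ variables have exactly the required sum with probability at least $\kappa^r$. Finally, $\frac34\kappa^r\ge e^{-\eta N/2}$ in sufficiently large rooms. ∎

*Proof of Theorem 3.3.* Put $\varepsilon=(2\Lambda)^{-\ell^2}$ and $c=\varepsilon/(64\ell^2)$. Take $\lambda$ from Lemma A.3, with $\eta=c$. Choose disjoint $\ell\times\ell$ squares $W_1,\dots,W_m$ in $R$, with $m\ge N/(4\ell^2)$. Let $D(T)$ be the number of these squares in which $S$ and $T$ have different sets of saltires.

Sample $T$ from $\mathbb P_\lambda$, and condition on $T\setminus W_i$. There are at most $2^{\ell^2}$ safe completions, and their weights differ by factors of at most $\Lambda^{\ell^2}$. So each has conditional probability at least $\varepsilon$. By Lemma A.2, at least one completion makes $W_i$ contribute to $D(T)$.

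The conditioning determines the contributions of all the other squares. Hence $D(T)$ stochastically dominates a binomial variable with parameters $m$ and $\varepsilon$. Chernoff's bound gives
$$\mathbb P_\lambda\big(D(T)\le\varepsilon m/2\big)\le e^{-\varepsilon m/8}\le e^{-2cN}.$$
Conditioning on $|T|=n$ gives the uniform distribution on safe states with $n$ agents, and multiplies this bound by at most $e^{cN}$. So all but a fraction at most $e^{-cN}$ of these states have $D(T)>\varepsilon m/2\ge8cN$.

Take a route from $S$ to such a state, and shorten it so that no state repeats. A move affects at most two of the squares $W_i$. By Proposition 3.2, it changes no saltire unless one of its ends is dangerous. Each dangerous state is an end of at most two moves of the route. So the route contains at least $D(T)/4\ge cN$ dangerous states. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

A safe route can be guessed one move at a time, so the problem is in PSPACE by Savitch's theorem.

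For hardness, we use the following result. An *AND/OR graph* is a cubic graph whose edge weights at each vertex are either $1,1,2$ (AND) or $2,2,2$ (OR). An orientation is *legal* if the total weight entering each vertex is at least $2$.

**Theorem (Hearn & Demaine [HD05, Theorems 5, 9 and 12]).** *Given a simple planar AND/OR graph, a legal orientation and a target edge, it is PSPACE-complete to decide whether some sequence of single edge reversals, through legal orientations, reverses the target edge.*

Let $G$ be such a graph, with target edge $u\to v$. Form a planar graph $G'$ by replacing this edge with $u\to\alpha$ and $\tau\to v$, both of the same weight as before. Here $\alpha$ and $\tau$ are new vertices of degree one.

**The layout.** A *site* $(i,j)\in\mathbb Z^2$ has its centre at the cell $(6i,6j)$. It is *dark* if $i+j$ is even, and *light* otherwise. Under diagonal adjacency, the dark sites form a square lattice. We declare some dark sites *active* and the rest *idle*.

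Each vertex of $G'$ is represented by an active site called its *hub*. Each edge is represented by a *chain*, which is a path of active sites between two hubs. Each hub also has one active neighbour called its *cap*. Near the hubs, we use translates of the following templates.

- **OR.** The hub is $(0,0)$ and the cap is $(-1,1)$. Chains start at the other three diagonal neighbours of the hub.
- **AND.** The hub is $(1,1)$ and the cap is $(2,0)$. The chains of weight $1$ start at $(0,2)$ and $(2,2)$. The chain of weight $2$ starts with $(0,0),(1,-1),(2,-2)$.
- **$\alpha$ and $\tau$.** The hub is $(0,0)$, the cap is $(-1,1)$, and the chain starts at $(-1,-1)$. The hub and the active sites $(1,1),(2,0),(1,-1)$ form a four-cycle, called the *ring*.

A planar graph of maximum degree at most four has a crossing-free orthogonal grid drawing of polynomial size, computable in polynomial time [TT89]. Draw $G'$ in this way in the lattice of dark sites, and enlarge the drawing by a sufficiently large constant. Insert the templates, and join their chains to the drawn edges in an annulus around each. Both cyclic orders are available at an AND vertex, since its two chains of weight $1$ are interchangeable.

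We may thus assume that the templates are far apart, and that active sites are diagonal neighbours only along chains or within templates.

**The bricks.** Each site carries a rectangle of cells, its *brick*. Relative to the centre of the site, an idle brick is $[-2,2]\times[-1,1]$ and an active brick is $[-2,2]^2$.

There are three exceptions in each AND template. With the origin at the centre of its site $(0,0)$, the bricks at the sites $(0,0)$, $(1,-1)$ and $(2,0)$ are respectively
$$A=\{3\}\times[-2,2],\qquad B=[5,8]\times[-8,-4],\qquad C=[10,14]\times[-1,2].$$
In these coordinates, the hub brick is $H=[4,8]^2$.

A light brick is determined by its four dark neighbours. Its first column is three to the right of the last column of its western neighbour, and similarly on the other three sides. For example, the light bricks to the west, north, east and south of $A$ are
$$L_1=[-7,0]\times[-2,2],\qquad L_2=[-1,1]\times[5,7],$$
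$$L_3=[6,7]\times[-1,1],\qquad L_4=[-1,2]\times[-8,-5].$$

```
 8   . . . . . . . . . . . . * H H H * . . . . . .
 7   # # # # # . . 2 2 2 . . H H H H H . . # # # .
 6   # # # # # . . 2 2 2 . . H H H H H . . # # # .
 5   # # # # # . . 2 2 2 . . H H H H H . . # # # .
 4   . . . . . . . . . . . . * * H H * . . . . . .
 3   . . . . . . . . . . . . . . . . . . . . . . .
 2   . 1 1 1 1 1 1 1 1 . . * . . . . . . * C C C C
 1   . 1 1 1 1 1 1 1 1 . . A . . 3 3 . . C C C C C
 0   . 1 1 1 1 1 1 1 1 . . A . . 3 3 . . C C C C C
-1   . 1 1 1 1 1 1 1 1 . . A . . 3 3 . . C C C C C
-2   . 1 1 1 1 1 1 1 1 . . * . . . . . . . . . . .
-3   . . . . . . . . . . . . . . . . . . . . . . .
-4   . . . . . . . . . . . . . * B B B . . # # # .
-5   # # # # # . . 4 4 4 4 . . B B B B . . # # # .
-6   # # # # # . . 4 4 4 4 . . B B B B . . # # # .
-7   # # # # # . . 4 4 4 4 . . B B B B . . # # # .
-8   . . . . . . . 4 4 4 4 . . B B B * . . . . . .
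```
*Figure 3: The AND template, in columns $-8$ to $14$. Digits mark $L_1,\dots,L_4$, the symbol # marks other light or idle bricks, and stars mark latch cells.*

Take $R=[6i_0-1,6i_1+1]\times[6j_0-1,6j_1+1]$, with a wide margin around the active sites, and intersect all bricks with $R$. The bricks at the outermost sites then reach the walls and still contain their central $3\times3$ squares.

Two diagonally neighbouring active bricks share a *latch*, consisting of their two facing corner cells. There are two exceptions. The bricks $B$ and $C$ share no latch, and the latch of $A$ and $H$ consists of $(3,2)\in A$ together with both $(4,4),(5,4)\in H$.

Finally, we give each brick $P$ a *budget* $k(P)$. Light and idle bricks have budget $0$. All hubs except that of $\alpha$ have budget $2$. The remaining active bricks have budget $1$.

**Lemma A.4.** *Cells in different bricks are at distance at least $3$, unless they belong to the same latch.*

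*Proof.* For horizontally or vertically adjacent sites, this holds by construction. Relative to its centre, every brick lies in $[-2,6]\times[-2,2]$. This deals with sites which differ by at least $2$ in some coordinate.

Diagonally adjacent light bricks are at least three columns apart, except that $L_1$ is instead three rows from $L_2$ and $L_4$. Diagonally adjacent dark bricks are at least three rows apart if one is idle, or if they are $B$ and $C$. For $A$ and $H$, the cells at distance $2$ are those listed above. In all remaining cases, the facing corners differ by $(\pm2,\pm2)$ and form the only pair at distance less than $3$. ∎

An *exit* is a pair $(a,e)$, where $a$ lies in a brick $P$, $e$ is a unit lattice vector, and $a+e\in R\setminus P$. Let $f$ be a unit vector perpendicular to $e$. By Lemma A.4, the cells $a+e$, $a+e+f$ and $a+2e$ lie in no brick. If $a+2e+f$ also lies in no brick, we call $a+3e+f$ and $a+3e+2f$ *guards* of the exit. This proviso fails only when $\{a,a+2e+f\}=\{(3,2),(4,4)\}$ in an AND template.

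**Lemma A.5.** *Every exit has more than $k(P')$ guards in some other brick $P'$.*

*Proof.* Pair each side of a brick that is not on a wall with the facing side at the adjacent site. The two sides lie on lines at distance $3$. Record the range of coordinates along each side, relative to the line through the two centres.

Suppose both ranges contain $[-1,1]$ and lie in $[-2,2]$. Then each exit through either side has at least two guards in the opposite brick. This is enough unless that brick is a hub of budget $2$. Such a hub has range $[-2,2]$. It shares latches with all four diagonal neighbours, so each side facing it has range within $[-1,1]$. Exits through those sides therefore have at least three guards in the hub.

The only other pairs involve the top or bottom of $A$, $L_1$ or $L_3$. They include both failures of the proviso, and we check them directly using Figure 3.

| Exits through | Guards |
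|---|---|
| top or bottom of $L_1$, columns $-7$ to $-2$ | at least one in the idle brick at $(-1,1)$ or $(-1,-1)$ |
| top or bottom of $L_1$, columns $-1$ and $0$ | at least one in $L_2$ or $L_4$ |
| the sides of these two idle bricks, $L_2$ and $L_4$ nearest row $0$ | at least one in $L_1$ |
| top of $A$ | $(1,5)\in L_2$ |
| bottom of $A$ | $(2,-5)\in L_4$ |
| bottom of $H$ or top of $B$ | at least one in $L_3$; for $a=(4,4)$ it is $(6,1)$ |
| top or bottom of $L_3$ | at least three in $H$ or in $B$ |

In every row but the last, the guarding brick has budget $0$. ∎

Call a state *tidy* if all its agents lie in bricks and each brick $P$ has exactly $k(P)$ floor cells, its *gaps*. A brick *holds* one of its latches if all of its own cells in that latch are gaps.

**Lemma A.6.** *A tidy state is safe if and only if every latch is held by at least one of its two bricks. A safe route which starts at a tidy state contains only tidy states.*

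*Proof.* A threat within one brick would need three gaps. So, by Lemma A.4, any threat involves agents on the two sides of a latch, and this latch is not held.

Conversely, suppose a latch is not held. Choose a brick which has just one cell $z$ in this latch. Then $z$ is an agent at a corner of that brick. The block extending diagonally outwards from this corner is a dance, so $z$ threatens an agent on the other side of the latch.

Finally, a move from a tidy state to an untidy one uses an exit $(a,e)$. By Lemma A.5, some guard is occupied. The agent arriving at $a+e$ threatens that guard. ∎

**Simulating edges.** Say that a vertex of $G'$ *pays* for an incident edge if its hub holds the latch leading to that edge's chain. We make three observations.

**(a)** At a vertex of $G$, the hub has enough gaps to pay for a set of edges exactly when those edges may legally all point outwards. Indeed, an OR hub can pay for any two of its edges, and an AND hub can pay for edges of total weight at most $2$.

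**(b)** A brick can keep its gaps on any chosen latches that it holds, while rearranging its other gaps arbitrarily. This is because the rest of the brick is connected, and identical agents on a connected graph can reach every placement. By Lemma A.6, these moves are safe provided the brick's other latches are held by its neighbours.

**(c)** In a safe tidy state, every edge is paid for by at least one end. Indeed, a chain of $m$ bricks has $m+1$ latches, and each of its bricks holds at most one. Suppose further that both ends pay, and that each chain brick holds its latch nearer the head of the edge. Starting at the head, the chain bricks can then safely switch, one after another, to their latches nearer the tail. After this the tail no longer needs to pay.

**The two states.** Define a tidy state $S$ as follows. Each vertex pays for its outgoing edges in $G'$. Each chain brick holds its latch nearer the head, and each cap holds its only latch. Each ring brick holds the next latch clockwise around its ring. Any spare gaps are placed arbitrarily. By (a) this is possible, and by Lemma A.6 the state is safe.

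Let $T$ be the same state, except that the bricks of the ring of $\tau$ hold their anticlockwise latches instead. To obtain $T$, four gaps each travel four steps along a side of their brick. So a route of sixteen moves joins $S$ to $T$. Both states can be constructed in polynomial time.

*Proof of Theorem 4.1.* We show that a safe route joins $S$ to $T$ if and only if the target edge can be reversed.

Suppose it can, and take a legal sequence ending with its first reversal. Regard this last step as reversing $\tau\to v$ in $G'$. We simulate each reversal in turn: the head begins to pay, using (a) and (b), and then the chain switches, using (c).

At the end, the hub of $\tau$ has a spare gap, so it can hold both of its ring latches. The other three ring bricks now switch as in (c), after which the hub can release its clockwise latch. We then undo the edge reversals and return the spare gaps to their places. This is a safe route to $T$.

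Conversely, take a safe route from $S$ to $T$. All its states are tidy. The ring of $\alpha$ needs all four of its gaps for its four latches. So $\alpha$ never pays, and $u$ always pays for $u\alpha$.

Whenever $\tau$ pays, the other four gaps of its ring are needed for the ring latches, so all five gaps are at corners of bricks. No move inside the ring joins two such states. Since $S$ and $T$ differ in this ring, $\tau$ must stop paying at some point. By (c), there is therefore a first state in which $v$ pays for $\tau v$.

Follow the route up to this state, maintaining an orientation of $G'$ in which the tail of every edge pays for it. A move fills one gap, so it ends at most one payment. If a tail stops paying, then the head pays by (c), and we reverse that edge. By (a), each orientation obtained is legal at every vertex of $G$.

Neither $u\alpha$ nor $\tau v$ is reversed in this process, so it gives a legal sequence of reversals in $G$. In the final state, $v$ pays for $\tau v$ as well as for all its outgoing edges. By (a), the target edge may now be reversed. ∎

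*Proof of Corollary 4.2.* For (1), take a positive instance and enlarge its drawing so that the chain of $\tau v$ extends sufficiently far from the ring of $\tau$. On any safe route, $\tau$ stops paying at some point. At that moment every brick of this chain holds its latch nearer $\tau$, whereas in $S$ each holds its other latch. So every brick of the chain has changed.

For (2), a polynomial bound would place the problem of Theorem 4.1 in NP. ∎

### A.4 Proof of Theorem 5.1

Let $R=[1,p]\times[1,q]$, and let $S$ be a safe state with $n$ agents. Recall the initial segments $R_j$ from Appendix A.2. It suffices to join $S$ to $R_n$ by at most $N(p+q)$ moves through $6$-confined states. Whether a cell is the focus of a threat depends only on the $3\times3$ window centred on it.

**Filling from the bottom.** Put $F_0=S$ and $F_{q+1}=R$. For $1\le t\le q$, form $F_t$ from $S$ by filling all rows below row $t$, and also each cell of row $t$ which lies directly beneath an agent of $S$.

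We claim that $F_t$ is safe. Suppose it has a threat, with blocks $Q,Q'$. The dance $Q$ has a floor cell in each of its rows, so it lies in rows $t$ and above.

- Suppose $Q$ lies in rows $t$ and $t+1$. Every agent of row $t+1$ has another beneath it, so the single agent of $Q$ is in row $t$. The top row of $Q$ is then empty, so $Q$ is the same as in $S$. So is $Q'$, which lies in rows $t+1$ and $t+2$.
- Suppose $Q$ lies above row $t$. Then it is the same as in $S$, and $Q'$ lies in rows $t$ and above. Such a block meets $F_t$ only if it meets $S$.

In both cases $S$ has a threat, which proves the claim.

We have $F_t\subseteq F_{t+1}$, and these states differ only in rows $t$ and $t+1$. Pass from one to the other by adding cells singly, working through the columns from left to right. While column $x$ is being changed, any window which misses both $(x,t)$ and $(x,t+1)$ agrees with $F_t$ or with $F_{t+1}$. We thus obtain $2$-confined states
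$$S=A_0\subset A_1\subset\dots\subset A_{N-n}=R,$$
each with one more agent than the last.

**Emptying from the top.** We claim that each $A_i\cap R_j$ is $3$-confined. A threat whose dance lies in $R_j$ is already a threat in $A_i$. For any other threat, the rectangle spanned by its two agents contains a cell outside $R_j$. This cell is in the top row of the rectangle, as is one of the agents. So the rectangle contains the last cell of $R_j$, which is therefore within distance $1$ of the focus.

**Keeping $n$ agents.** Start at $A_0\cap R_N=S$. Suppose we have reached a state $A_i\cap R_j$ with $n$ agents, where $i<N-n$, and put $Y=A_{i+1}\cap R_j$. If $Y$ is the current state, we simply increase $i$.

Otherwise $Y$ has one extra agent $v$. Let $u$ be the last agent of $Y$ in our ordering. Then $Y\setminus\{u\}=A_{i+1}\cap R_{j'}$ for some $j'<j$, and we move to this state by the usual shunting of identical agents. If $u=v$, there is nothing to do. If not, take a shortest lattice path from $u$ to $v$, and let $u=u_0,\dots,u_k=v$ be the cells of $Y$ along it. For $h=k,\dots,1$ in turn, walk the agent at $u_{h-1}$ to $u_h$.

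This takes at most $p+q$ moves. Each state on the way differs from the $3$-confined state $Y$ in at most three cells, and so is $6$-confined. After at most $N$ rounds we have $A_i=R$, so the current state is $R_n$. The construction takes polynomial time.

**Counting empty simplices.** A $6$-confined state has at most $54$ foci. Suppose $h$ of the four cells adjacent to a focus are agents. For $h=0,1,2$, there are at most $4,2,1$ agents respectively which make threats with this focus, and each threatens at most $h+1$ agents. For $h\ge3$ there are none. So each focus belongs to at most four threats. By Lemma 2.3, the link has at most $216$ empty simplices. ∎
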